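# Reading Between the Lags: How Many States an Off-Lag Delay Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-SSD writes the inputs at a few fixed lags into the state of a Mamba-2 layer, so a stack of such layers can cheaply delay a signal by any sum of its lags. We ask how many states a causal stack needs for a delay that lies $g$ steps from the nearest such sum. We count recurrent states but not lag buffers, and measure worst-case error on real inputs. The expected lower bound, $g$, holds for one continuous layer and for time-invariant linear stacks of any depth, but it fails for two layers whose weights depend on position. We prove that every stack of continuous layers needs at least $g/\sqrt K$ states, where $K$ is the product of the sizes of its lag sets, and that for suitable lags this bound is asymptotically exact. Our constructions are linear, use periodic weights and the limiting decays 0 and 1, and recover the missing token from a checksum. With suitable lags, two layers with seven scalar states realize delays with arbitrarily large $g$. Position also increases the number of available delays. For every large $m$, one fixed set of $m$ lags lets two layers with six states realize every delay up to $m^{2+\varepsilon}$, where $\varepsilon>0$ is a very small absolute constant. Two time-invariant linear layers with any $m$ lags each need $\Omega(m^{\varepsilon})$ states to do so.

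## 1 Introduction

A recurrence pays for a delay in state. To output $y_t=x_{t-\tau}$, a linear recurrence needs $\tau$ states, even if its coefficients vary with time. Delay-SSD (Anonymous, 2027) proves this as its Theorem 2 and avoids the cost by adding fixed lags to the state update of Mamba-2 (Dao & Gu, 2024). One head then suffices for a delay that equals a lag, and the lags of successive layers add.

Lags are chosen before training, so a dependency may fall between them. The Delay-SSD paper measures a large error when a lag is four samples off (its Appendix E), but gives no bound for this case. There is an obvious candidate. If the delay lies $g$ steps from the nearest sum of lags, every path from a token to the output that needs it spends at least $g$ steps inside a state. One token arrives per step, so at least $g$ tokens are in transit at any time, and $g$ states seem necessary. On this account, two layers with $m$ lags each and $n$ states can serve only $O(m^2n)$ delays.

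Both conclusions are false when the weights depend on position, as they can with a positional embedding. Lags that miss the required token still deliver other tokens. One state can therefore carry the *sum* of a group of tokens, from which each output subtracts the members it does not want. Our contributions are as follows.

- **Lower bounds** (§3.1, §3.2). A linear stack whose weights have period $\pi$ needs $g/\pi$ states (Theorem 1). Any stack of continuous layers needs $g/\sqrt K$ states, and $g$ if it has one layer (Theorem 2).
- **Matching constructions** (§3.3). For suitable lags, two periodic layers attain $g/\sqrt K$ asymptotically. With one nonzero lag per layer, $O(\log g)$ states can replace the $g$ that time invariance requires (Theorem 3).
- **More delays than paths** (§4). For large $m$, two periodic layers with six states and $m$ fixed lags realize all delays up to $m^{2+\varepsilon}$ (Theorem 4). No exponent above 3 is possible.

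The constructions are exact with decays 0 and 1, and arbitrarily accurate with decays strictly between them.

## 2 Delays That Miss the Lags

This section fixes the heads used in the constructions (§2.1), the larger class covered by the lower bounds (§2.2), and the task (§2.3). Intervals of times and lags are integer intervals, and $Z$ is the shift $(Zx)_t=x_{t-1}$.

### 2.1 Background: the Delay-SSD head

Let $\mathcal P$ be a finite set of nonnegative lags containing 0. A Delay-SSD head with state size and head dimension one computes

$$S_t=\alpha_tS_{t-1}+\sum_{p\in\mathcal P}k_{t,p}\,v_{t-p},\qquad o_t=q_tS_t. \tag{1}$$

We have absorbed the step sizes into the keys $k_{t,p}$. We call (1) a *scalar head* when $\alpha_t\in[0,1]$, $k_{t,p}$ and $q_t$ depend only on $t$. The value $v$ is a fixed linear combination of the input and the outputs of heads in earlier layers. The output of the stack is a fixed linear combination of head outputs. Each scalar head counts as one state.

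### 2.2 Stacks

A *stack* of $\ell$ layers maps a real sequence $\mathbf z^0=x$ to a real sequence $y=\mathbf z^\ell$ by

$$\mathbf S^j_t=f^j_t\big(\mathbf S^j_{t-1},(\mathbf z^{j-1}_{t-p})_{p\in\mathcal P_j}\big)\in\mathbb R^{n_j},\qquad \mathbf z^j_t=h^j_t\big(\mathbf S^j_t,\mathbf z^{j-1}_t\big) \tag{2}$$

for $t\ge0$, with all quantities zero at negative times. Each $\mathcal P_j$ is a lag set as above, the maps are continuous, and the intermediate features $\mathbf z^j_t$ may have any dimension. This covers input-dependent heads, feed-forward networks and positional embeddings.

The stack has $n=\sum_jn_j$ states. As in the Delay-SSD paper, the buffers that hold lagged inputs do not count as state. A stack is *linear* if all its maps are linear. It has *period* $\pi$ if they depend only on $t\bmod\pi$, and it is *time-invariant* if $\pi=1$.

### 2.3 The gap

Write

$$\Sigma_{\le j}=\mathcal P_1+\dots+\mathcal P_j,\qquad \Sigma_{>j}=\mathcal P_{j+1}+\dots+\mathcal P_\ell,$$

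where an empty sum is $\{0\}$. The set $\Sigma=\Sigma_{\le\ell}$ has at most $K=\prod_j|\mathcal P_j|$ elements, one for each path through the lags. The *gap* of a delay $\tau$ is

$$g=\min_{\sigma\in\Sigma}|\tau-\sigma|.$$

A stack *realizes* the delay if $y=Z^\tau x$ for every input. It *approximates* the delay if every finitely supported input of unit energy satisfies

$$\sum_{t:\,x_{t-\tau}\ne0}(y_t-x_{t-\tau})^2<1.$$

The zero output scores exactly 1, so this requirement is weak. Our lower-bound theorems assume only approximation.

## 3 What a State Is Worth

We bound the gap that $n$ states can cover, first through the period (§3.1) and then through the number of paths (§3.2). A checksum construction shows that both bounds have the right order (§3.3). All proofs are in Appendix A.

### 3.1 Without position

**Theorem 1 (A state is worth at most one period).** *If a linear stack with $n$ states and period $\pi$ approximates a delay with gap $g$, then $g\le n\pi$. In particular, for fixed lag sets, time-invariant linear stacks with at most $n$ states approximate at most $(2n+1)K$ different delays.*

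The proof finds a short input that cancels every mode of the stack, so that the output stays near $\Sigma$ and misses the target. For exact realization, selection by content does not change the bound.

**Corollary 1 (Input-dependent heads).** *Suppose a time-invariant stack has continuously differentiable maps and its states converge on the zero input. If it realizes a delay with gap $g$, then $n\ge g$. The convergence holds for Delay-SSD layers with continuous token-wise maps and decays in $(0,1)$.*

### 3.2 With position

A token can enter layer $j$ through lags at $|\Sigma_{\le j}|$ different times, and an output can inspect that layer at $|\Sigma_{>j}|$ different times. The smaller number limits how often a state of that layer can be reused.

**Theorem 2 (A delay needs $g/\sqrt K$ states).** *If a stack (2) approximates a delay with gap $g$, then*

$$g\le\sum_{j=1}^{\ell}n_j\min\big(|\Sigma_{\le j}|,|\Sigma_{>j}|\big)\le n\sqrt K. \tag{3}$$

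*In particular, one layer needs $g$ states however many lags it has.*

Without lags, $K=1$ and $g=\tau$, which recovers the bound of the Delay-SSD paper. The same argument rules out a saving between the multiples of a common stride.

**Proposition 1 (A common stride).** *If every lag of a stack (2) is a multiple of $W$ and the stack approximates the delay $\tau$, then $n$ is at least the distance from $\tau$ to the nearest multiple of $W$.*

For the forecasting lags $\{0,24,48\}$, for example, a delay of 36 needs at least 12 states at any depth and with any positional embedding.

### 3.3 Checksums attain the bound

**Theorem 3 (The square root is exact).** *Let $\nu\ge1$ be an integer. In each case below there are lag sets and a delay that periodic scalar heads realize, with all decays, keys and queries in $\{0,1\}$.*

*(a) For every $c\ge2$: two layers with $|\mathcal P_1|=c+3$ and $|\mathcal P_2|=c$, a total of $\nu+6$ states, and gap $\nu c$.*

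*(b) For every even $\ell\ge4$: $\ell$ layers with one nonzero lag each, at most $\nu+3\ell$ states, and gap $\nu\,2^{\ell/2-1}=\nu\sqrt K/2$.*

In (a), the ratio $g/(n\sqrt K)$ tends to 1 as $\nu$ and $c$ grow, so the constant in (3) cannot be improved. At $\nu=1$, seven states cover any gap $g\ge2$. The period is then $2g$, which is optimal up to a constant by Theorem 1. In (b), $\nu=1$ gives $O(\log g)$ states, exponentially fewer than a time-invariant linear stack needs with the same lags.

**An example.** For $c=4$ and $\nu=1$, the construction has

$$\tau=63,\qquad \mathcal P_1=\{0,27,72\}\cup\{32,41,50,59\},\qquad \mathcal P_2=\{0,9,18,27\}.$$

The nearest sums of lags are 59 and 68. At time 59 the first layer writes $x_0+x_9+x_{18}+x_{27}$ into one state and holds it until time 63. The output at time 72 must be $x_9$. It fetches the checksum through lag 9, and subtracts $x_0$, $x_{18}$ and $x_{27}$, which arrive through the sums $72+0$, $27+27$ and $27+18$. The outputs at times 63, 81 and 90 use the same checksum. Increasing $c$ enlarges the group and the gap together, with no additional state.

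The saving does not come from packing tokens into the digits of a real number. The construction only adds and subtracts, so it works equally well on bits modulo 2.

## 4 More Delays Than Paths

Theorem 3 chooses the lags around one delay, where one could simply have added that delay as a lag. We now fix the lags first and require every delay in a range. With $m$ lags in each of two layers and a bounded number of states, Theorem 1 allows $O(m^2)$ delays in the time-invariant linear case. Writing the delay with two digits attains this order.

**Theorem 4 (Beating the path count).** *There is an absolute constant $\varepsilon>0$ with the following property. For every sufficiently large $m$ there is a set $\mathcal P$ of at most $m$ lags such that each delay $0\le\tau\le m^{2+\varepsilon}$ is realized by two layers with lag set $\mathcal P$ and three periodic scalar heads each. The decays, keys and queries lie in $\{0,1\}$ and depend on $\tau$.*

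Only a vanishing fraction of these delays are sums of two lags. The constant is tiny: the proof gives $\varepsilon=5\times10^{-18}$. By (3), a bounded number of states cannot serve more than $O(m^3)$ delays.

The proof has two ingredients. The first lets one state compute many checksums in turn.

**Proposition 2 (One state, many checksums).** *Cut time into blocks of length $\Lambda$, and color the positions of every block in the same way with at most $R\le\Lambda/2$ colors. Let $J$ replace each token by the sum of the tokens of its color in its block. For every $\tau\ge2\Lambda$, two layers with one scalar head each compute $Z^\tau J$. They have period $\Lambda$, parameters in $\{0,1\}$, and lags that are multiples of $\lfloor\Lambda/(2R)\rfloor$ smaller than $\tau$.*

This takes about $R$ lags per layer when $\tau$ is comparable to $\Lambda$. Beating the path count therefore requires fewer than $\sqrt\Lambda$ colors. The other members of each group must also be reachable through a sparse set of lags that does not depend on $\tau$. The second ingredient provides both properties. It adapts the geometric construction of Alon et al. (2012) to integer shifts.

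**Lemma 1 (One sparse set for all shifts).** *Let $B=10^4$, $\delta=1/(2B^4\ln B)$ and $M=B^T$, with $T$ a sufficiently large integer. There is a set $\mathcal E\subseteq[0,M)$ of size at most $3M^{1-\delta}$ with the following property. For every $a\in[0,M)\setminus\mathcal E$, the interval $[0,M)$ has a coloring $\chi_a$ with at most $M^{0.48}$ colors such that*

$$i\ne i'\ \text{ and }\ \chi_a(i)=\chi_a(i')\quad\Longrightarrow\quad a+i-i'\in\mathcal E.$$

We apply the lemma to the two lowest base-$M$ digits of $\tau$. One pair of heads carries the checksums, and the other two pairs subtract the unwanted tokens. The lags saved by the sparsity of $\mathcal E$ pay for a third digit.

## 5 Related Work

**The state cost of a delay.** Classical bounds use the rank or singular values of Hankel operators (Glover, 1984), and extend to time-varying systems (Dewilde & van der Veen, 1998). For linear recurrent networks, François et al. (2025) bound the error of a delay with few states, and Ran-Milo et al. (2024) bound the size of the parameters when decays are real. Jelassi et al. (2024) bound the state needed for copying. These results concern models without separate lag buffers. The closest statement is Theorem 2 of Anonymous (2027), whose null-space argument we extend to lagged stacks. That paper's Proposition 2 counts the positions a layer resolves through its decay. It does not bound states, and our results do not contradict it. Using the Borsuk–Ulam theorem in place of a null space is standard in nonlinear approximation (DeVore et al., 1989).

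**Checksums and shifts.** Sending one sum to receivers who know each other's data is the clique-cover scheme of index coding (Birk & Kol, 1998), a form of network coding (Ahlswede et al., 2000). Computing shifts from sparse wires and shared values goes back to Valiant (1977). Pudlák et al. (1997) and Ambainis (1996) obtained savings by subpolynomial factors in the associated communication problem. There the shared values may read every input and reach every output. Here they must also travel through the lags, which is why Theorem 4 needs so few of them. Lemma 1 takes its digit norms from Behrend (1946), and its concentration argument and form of exponent from Alon et al. (2012). We add a condition that prevents carries.

**Other models with fixed offsets.** Qian et al. (2026) add delayed feedback from the state, and Li & Wang (2025) simulate Turing machines by attention at geometric offsets. Both feed information back through a long delay, which places them outside (2).

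## 6 Conclusion

In a lagged stack, one state can cover up to $\sqrt K$ steps of gap, and suitable lags attain this asymptotically. Among linear stacks, the saving requires both depth and position dependence. Together they also let two layers with a constant number of states realize polynomially more delays than there are paths through the lags.

**Limitations.** These are results about representation, and we have not tested whether training finds the constructions. They save recurrent states, while using lag buffers and tables of periodic weights. Theorem 4 is purely asymptotic, and its best exponent remains open between $2+\varepsilon$ and 3. The lower bounds concern causal stacks on real inputs in the worst case.

## A Proofs

Linear operators act on sequences indexed by $\mathbb Z$ that vanish at all sufficiently negative times. Periodic coefficients are extended to negative times. An operator has *offsets in* $X$ if it has the form

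$$(\mathcal Lx)_t=\sum_{p\in X}c_{t,p}\,x_{t-p}.$$

Offsets add under composition and are unchanged by conjugation with a shift. A scalar head with $\alpha\equiv0$, which we call a *tap*, computes any scalar operator with offsets in its lag set.

**Theorem 1 (a state is worth at most one period).** Write layer $j$ as

$$\mathbf S_t=A_t\mathbf S_{t-1}+\sum_{p\in\mathcal P_j}B_{t,p}\mathbf z_{t-p},\qquad (\mathcal L_j\mathbf z)_t=C_t\mathbf S_t+D_t\mathbf z_t.$$

Let $\mathcal G$ map the writes to the states. Its coefficient at time $t$ and offset $k\ge0$ is $G(t,k)=A_t\cdots A_{t-k+1}$. Put $\Phi_t=G(t,\pi)$. Periodicity gives $G(t,k+\pi)=\Phi_tG(t,k)$.

The matrices $\Phi_t$ are cyclic rearrangements of one product, so

$$Q_j(w)=\det(I-w\Phi_t)=\sum_{i=0}^{n_j}\gamma_iw^i$$

does not depend on $t$. For $k\ge n_j\pi$, the coefficient of $\mathcal G\,Q_j(Z^\pi)$ at $(t,k)$ is

$$\sum_i\gamma_iG(t,k-i\pi)=\Big(\sum_i\gamma_i\Phi_t^{\,n_j-i}\Big)G(t,k-n_j\pi)=0$$

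by the Cayley–Hamilton theorem. The scalar operator $Q_j(Z^\pi)$ commutes with every operator of period $\pi$. Hence $\mathcal L_jQ_j(Z^\pi)$ has offsets in $\mathcal P_j+[0,n_j\pi]$, including the skip term because $0\in\mathcal P_j$. With $Q=\prod_jQ_j$, the operator $\mathcal L_\ell\cdots\mathcal L_1Q(Z^\pi)$ has offsets in $\Sigma+[0,n\pi]$.

Let $x$ be $Q(Z^\pi)$ applied to the unit impulse at time 0. It is supported on $[0,n\pi]$ and has $x_0=1$. Its output is supported on $\Sigma+[0,n\pi]$. If $g>n\pi$, that set is disjoint from $\tau+[0,n\pi]$, so the output vanishes wherever the target is nonzero. After normalizing $x$, the error is 1.

The count follows because at most $(2n+1)K$ integers lie within distance $n$ of $\Sigma$. □

**Corollary 1 (input-dependent heads).** On the zero input the states converge, hence so do the features and the Jacobians of all the maps. The limiting Jacobians define a time-invariant linear stack with the same lags and state sizes.

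For fixed $k$, the chain rule writes $\partial y_t/\partial x_{t-k}$ at $x=0$ as a finite sum of products of Jacobians from the times $t-k,\dots,t$. As $t\to\infty$, it converges to the $k$-th kernel coefficient of that linear stack. Exact realization makes it equal to $\mathbf 1[k=\tau]$. The linear stack therefore realizes the delay, and Theorem 1 applies.

For Delay-SSD, convergence follows layer by layer. If the features entering a layer converge, its writes converge and its decays converge to limits below 1, so its states converge. □

Theorem 2 and Proposition 1 share one argument. A *run* of a finite set $U\subset\mathbb Z$ is a maximal interval in it, and $r(U)$ is the number of runs.

**Lemma 2 (A cut through the stack).** *Suppose a stack approximates the delay $\tau$. Let $X$ be a nonempty finite set of nonnegative times with $(\tau+X-X)\cap\Sigma=\emptyset$. Then for every $0\le i\le\ell$,*

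$$|X|\le\sum_{j\le i}n_j\,r(X+\Sigma_{\le j})+\sum_{j>i}n_j\,r(X-\Sigma_{>j}).$$

*Proof.* Put $U_j=X+\Sigma_{\le j}$ and $V_j=\tau+X-\Sigma_{>j}$. For an input $x$ supported on $X$, let $\Psi(x)$ list the following states:

- for $j\le i$, the state of layer $j$ at the last time of each run of $U_j$;
- for $j>i$, the state of layer $j$ just before each run of $V_j$.

If the inequality fails, $\Psi$ is a continuous map from $\mathbb R^{|X|}$ to a Euclidean space of smaller dimension. The Borsuk–Ulam theorem states that such a map satisfies $\Psi(x)=\Psi(-x)$ for some unit vector $x$. We compare the computations on $x$ and $-x$.

First, for $j\le i$, the features $\mathbf z^j$ agree outside $U_j$. This holds for $j=0$. Assume it for $j-1$, and induct on $t\notin U_j$. The lagged inputs agree because $t-p\notin U_{j-1}$ for all $p\in\mathcal P_j$. The previous states agree because either $t-1\notin U_j$, or $t-1$ ends a run and is recorded in $\Psi$. So $\mathbf S^j_t$ agrees, and then so does $\mathbf z^j_t$.

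The hypothesis on $X$ makes $U_i$ and $V_i$ disjoint, so $\mathbf z^i$ agrees on $V_i$.

Next let $j>i$, and assume that $\mathbf z^{j-1}$ agrees on $V_{j-1}=V_j-\mathcal P_j$. Layer $j$ enters each run of $V_j$ with the same state in both computations, and receives the same lagged inputs throughout the run. So $\mathbf z^j$ agrees on $V_j$.

The outputs therefore agree on $V_\ell=\tau+X$. The two targets $\pm Z^\tau x$ have the same support, contained in this set, and are at distance 2. One of the two errors is at least 1, a contradiction. □

**Theorem 2 (a delay needs $g/\sqrt K$ states).** Assume $g\ge1$ and take $X=[0,g)$. Then $\tau+X-X$ avoids $\Sigma$, and

$$r(X+\Sigma_{\le j})\le|\Sigma_{\le j}|,\qquad r(X-\Sigma_{>j})\le|\Sigma_{>j}|.$$

The first bound is nondecreasing in $j$ and the second is nonincreasing. Apply Lemma 2 with $i$ the last index for which $|\Sigma_{\le i}|\le|\Sigma_{>i}|$; the index 0 qualifies. This selects the smaller bound in every layer. The second inequality of (3) follows from $|\Sigma_{\le j}||\Sigma_{>j}|\le K$. For one layer, $|\Sigma_{>1}|=1$. □

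**Proposition 1 (a common stride).** Let $d\ge1$ be the distance from $\tau$ to $W\mathbb Z$, and take $X=W\cdot[0,L)+[0,d)$. The set $\tau+X-X$ contains no multiple of $W$. Each set in Lemma 2 has at most $L+\max\Sigma/W$ runs, so

$$Ld\le n\,(L+\max\Sigma/W).$$

Let $L\to\infty$. □

**Theorem 3 (the square root is exact).** For $c\ge2$, set

$$g=\nu c,\qquad d=2g+1,\qquad \tau=(2c-1)d,\qquad \Pi=\sum_{i=0}^{c-1}Z^{id}.$$

*The identity.* Since $d\equiv1\pmod c$, the groups $G_a=\{ac+id:0\le i<c\}$, $a\in\mathbb Z$, partition the integers. Let $J$ replace each token by the sum of its group. Let $\rho$ be the sequence that equals the sum of $x$ over $G_a$ at time $ac+\tau$, and vanishes at all other times. Then $\Pi\rho=Z^\tau Jx$.

For $e\in\{0,1\}$, let $\Omega_e$ keep the tokens in groups with $a\equiv e\pmod2$ and set the rest to zero. If $t\in G_a$ and $|k|\le c$, then $t-kd$ lies in $G_{a-d}$, $G_a$ or $G_{a+d}$, and every member of $G_a$ arises this way. Since $d$ is odd,

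$$J-I=\sum_{e}\Omega_e\Big(\sum_{0<|k|\le c}Z^{kd}\Big)\Omega_e.$$

Comparing exponents gives

$$Z^\tau\sum_{0<|k|\le c}Z^{kd}=\Pi\big(Z^{(c-1)d}+Z^{2cd}\big).$$

Put $u_e=(Z^{(c-1)d}+Z^{2cd})\Omega_ex$, and let $\widetilde\Omega_e=Z^\tau\Omega_eZ^{-\tau}$ be the shifted mask. Then

$$Z^\tau x=\Pi\rho-\widetilde\Omega_0\Pi u_0-\widetilde\Omega_1\Pi u_1. \tag{4}$$

*Carrying the checksums.* We compute $\rho$ with $\nu+1$ heads, assigning $G_a$ to head $a\bmod(\nu+1)$. At time $t_a=ac+\tau-g$, this head has decay 0 and writes

$$(Z^{cd-g}\Pi x)_{t_a}=\sum_{t\in G_a}x_t.$$

At all other times it has decay 1 and writes nothing. Its query is 1 at the times $t_a+g$ of its groups and 0 otherwise. Its next write comes $(\nu+1)c>g$ steps after $t_a$, so the checksum is intact when read. The outputs of these heads sum to $\rho$. The heads have period $(\nu+1)c$, and the masks have period $2c$.

*Part (a).* Take

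$$\mathcal P_1=\{0,(c-1)d,2cd\}\cup\{cd-g+id:0\le i<c\},\qquad \mathcal P_2=\{id:0\le i<c\}.$$

The first layer has the $\nu+1$ heads for $\rho$ and two taps for $u_0,u_1$. The second has one tap for each term of (4). This is $\nu+6$ heads.

*Part (b).* Let $\ell=2b+2$ and $c=2^b$, so that $\Pi=\prod_{k<b}(I+Z^{2^kd})$. The layers are as follows.

1. The first $b$ layers have the lags $2^kd$, $k<b$. Two taps per layer compute $\Pi x$ and $Z^{(c-1)d}x$.
2. The next has lag $2cd$. Four taps compute the two terms of each $u_e$; the term $Z^{(c-1)d}\Omega_ex$ is a masked copy of $Z^{(c-1)d}x$.
3. The next has lag $cd-g$. Its $\nu+1$ heads compute $\rho$ from $\Pi x$.
4. The last $b$ layers have the lags $2^kd$ again. Three taps per layer apply $\Pi$ to $\rho,u_0,u_1$, and the final queries apply the masks.

This is $\nu+5b+5\le\nu+3\ell$ heads, and $K=2^\ell=4c^2$.

*The gap.* In both parts, each element of $\Sigma$ is congruent to $0$ or $-g$ modulo $d$. Those of the first kind are at most $(2c-2)d$ or at least $2cd$, so they are at least $d$ from $\tau$. Those of the second kind are at least $\min(g,d-g)=g$ from $\tau$. Finally, $\tau-g=(cd-g)+(c-1)d$ belongs to $\Sigma$. The gap is exactly $g$. □

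**Proposition 2 (one state, many checksums).** Let $w=\lfloor\Lambda/(2R)\rfloor$. Give the color $\kappa\in[0,R)$ of the block $[\beta\Lambda,(\beta+1)\Lambda)$ the *write window*

$$(\beta+1)\Lambda+2\kappa w+[0,w),$$

and let its *read window* be the next $w$ times. These windows lie in block $\beta+1$, and all windows are disjoint.

For a position $u$ of this block and color, exactly one multiple $p$ of $w$ puts $u+p$ in the write window. It satisfies $0<p<2\Lambda\le\tau$. The first head has $k_{u+p,p}=1$ for these pairs and all other keys zero. Its decay is 0 at the start of each write window and 1 otherwise, and its query is 1. Throughout each read window it therefore outputs the sum for that block and color.

Likewise, exactly one multiple $p'$ of $w$ puts $u+\tau-p'$ in the read window. That window lies after $u$ and before $u+\tau$, so $0<p'<\tau$. The second head is a tap on the output of the first, with $k_{u+\tau,p'}=1$ and all other keys zero. It outputs $(Jx)_u$ at time $u+\tau$. The schedule repeats in every block. □

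**Lemma 1 (one sparse set for all shifts).** Write $a_1,\dots,a_T$ for the base-$B$ digits of $a\in[0,M)$, and define

$$F(a)=\sum_ka_k^2,\qquad h_k=1+\min(a_k,B-1-a_k),\qquad H(a)=\prod_k\lceil B/h_k\rceil.$$

Let $\bar F$ be the mean of $F$ over $[0,M)$, and set

$$\mathcal E=\{a:\ |F(a)-\bar F|\ge T/2\ \text{ or }\ H(a)>16^T\}.$$

*Size.* The digits of a uniform $a$ are independent. Hoeffding's inequality states that a sum of $T$ independent variables in $[0,b]$ deviates from its mean by at least $\lambda$ with probability at most $2\exp(-2\lambda^2/(Tb^2))$. With $b=B^2$ and $\lambda=T/2$, the first condition has probability at most $2e^{-T/(2B^4)}=2M^{-\delta}$.

Each $h_k$ is uniform on $[1,B/2]$, so $\lceil B/h_k\rceil\le3B/(2h_k)$ and

$$\mathbb E\sqrt{\lceil B/h_k\rceil}\le\sqrt{\frac{3B}2}\cdot\frac2B\sum_{h=1}^{B/2}h^{-1/2}\le2\sqrt3.$$

By Markov's inequality applied to $\sqrt H$, the second condition has probability at most $(\sqrt3/2)^T\le M^{-\delta}$. Hence $|\mathcal E|\le3M^{1-\delta}$.

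*The coloring.* Join two distinct numbers in $[0,M)$ if their digit vectors have squared distance at most $T$. The number of $\mathbf v\in\mathbb Z^T$ with $\|\mathbf v\|^2\le T$ is at most

$$e^T\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^T<5^T.$$

So greedy coloring gives this graph a proper coloring $\psi$ with at most $5^T$ colors. For $a\notin\mathcal E$, with $h_k$ computed from $a$, put

$$\chi_a(i)=\Big(\big(\lfloor i_k/h_k\rfloor\big)_{k\le T},\ \sum_ka_ki_k,\ \psi(i)\Big).$$

This takes at most $16^T\cdot B^2T\cdot5^T$ values. Since $80<B^{0.48}$, that is at most $M^{0.48}$ for large $T$.

Let $i\ne i'$ have the same color, and put $v_k=i_k-i'_k$. The first component gives $|v_k|<h_k$, so every $a_k+v_k$ lies in $[0,B)$. These are therefore the digits of $a+i-i'$, which lies in $[0,M)$. The second component gives $\sum_ka_kv_k=0$, and the third gives $\|\mathbf v\|^2>T$. Thus

$$F(a+i-i')=F(a)+\|\mathbf v\|^2>\bar F+T/2,$$

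and $a+i-i'\in\mathcal E$. □

**Theorem 4 (beating the path count).** Take $M$, $\delta$ and $\mathcal E$ from Lemma 1, and set

$$\Lambda=M^2,\qquad \Gamma=\lfloor M^\delta\rfloor,\qquad R=\lfloor M^{0.96}\rfloor,\qquad w=\lfloor\Lambda/(2R)\rfloor.$$

Let $\mathcal P$ be the union of the four sets

$$[0,M),\qquad M\cdot[0,2M),\qquad \Lambda\cdot[0,\Gamma)+(\mathcal E\cup M\mathcal E),\qquad w\mathbb Z\cap[0,\Gamma\Lambda).$$

Their sizes are at most $M$, $2M$, $6M$ and $4R\Gamma+1$, so $|\mathcal P|\le10M$ for large $M$. We realize every $\tau<\Gamma\Lambda$. Write

$$\tau=\tau_3\Lambda+\tau_2M+\tau_1,\qquad 0\le\tau_1,\tau_2<M,\quad 0\le\tau_3<\Gamma.$$

*Direct cases.* If $\tau<2\Lambda$, it is a sum of lags from the first two sets. If $\tau_1\in\mathcal E$, it is the sum of the lags $\tau_3\Lambda+\tau_1$ and $\tau_2M$. If $\tau_2\in\mathcal E$, it is the sum of the lags $\tau_3\Lambda+\tau_2M$ and $\tau_1$. One tap per layer suffices in each case.

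*The remaining case.* Now $\tau\ge2\Lambda$ and $\tau_1,\tau_2\notin\mathcal E$. Write each position as $\beta\Lambda+i_2M+i_1$ with $0\le i_1,i_2<M$. Let $J_1$ sum over the $i_1'$ that share the $\chi_{\tau_1}$-color of $i_1$, keeping $\beta$ and $i_2$ fixed. Define $J_2$ likewise from $\chi_{\tau_2}$ and $i_2$. Expanding the right side verifies that

$$Z^\tau=Z^\tau J_1J_2-Z^\tau(J_1-I)-Z^\tau J_1(J_2-I). \tag{5}$$

Each term takes one head per layer.

For the first term, $J_1J_2$ sums over the classes of the product coloring in each block of length $\Lambda$. There are at most $R$ colors, so Proposition 2 computes this term with lags from the fourth set.

The second term factors as

$$Z^{\tau_2M}\cdot\big[Z^{\tau_3\Lambda+\tau_1}(J_1-I)\big].$$

By Lemma 1, the bracket has offsets in $\tau_3\Lambda+\mathcal E\subseteq\mathcal P$. Also $\tau_2M\in\mathcal P$. Both factors are taps.

With $\tau'=\tau_3\Lambda+\tau_2M$, the third term factors as

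$$\big[Z^\tau J_1Z^{-\tau'}\big]\cdot\big[Z^{\tau'}(J_2-I)\big].$$

By Lemma 1, the right factor has offsets in $\tau_3\Lambda+M\mathcal E$, and the left has offsets in $\{\tau_1\}\cup\mathcal E\subseteq[0,M)$. Both are taps.

All six heads have period $\Lambda$ and parameters in $\{0,1\}$. The output combines the three heads of the second layer with the signs in (5).

Given $m$, choose the largest $M=B^T$ with $10M\le m$. Then $M>m/(10B)$ and $\Gamma\Lambda\ge M^{2+\delta}/2$. For any fixed $\varepsilon<\delta$, this exceeds $m^{2+\varepsilon}$ once $m$ is large. Finally, $\delta>5\times10^{-18}$. □

**Decays strictly between 0 and 1.** In Theorems 3 and 4, replace the decays 0 and 1 by $\eta$ and $1-\eta$. Every head had a zero decay in each period, so for $\eta\le1/2$ its kernel has a geometric tail, uniformly in $t$ and $\eta$. Its coefficient at each offset converges uniformly in $t$ as $\eta\to0$. Each head, and hence the stack, therefore converges in $\ell^2$ operator norm. The worst-case error can be made arbitrarily small with the same lags and states.
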